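# A note on the limits of linear-time lot sizing with inventory bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lot-sizing problem with inventory bounds, nonnegative setup costs and linear production and holding costs can be solved in $\mathcal O(n^2)$ time, and in $\mathcal O(n)$ time if the marginal cost never increases. We show that the linear bound does not survive a single increase. Algebraic computation trees then need $\Omega(n\log n)$ operations, even if all costs and a constant storage capacity are fixed in advance. With marginal costs as part of the input, the same bound holds for every strictly increasing sequence of setup costs. Without inventory bounds, both cases take linear time. If the setup costs take at most $k$ values, $2\le k\le n$, the first lower bound becomes $\Omega(n\log k)$. We match it with an $\mathcal O(n\log k)$ algorithm for arbitrary marginal costs and bounds. In particular, the problem with a constant setup cost is solvable in linear time.

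## 1 Introduction and problem description

The economic lot-sizing problem with inventory bounds (ELSB) asks for a cheapest way to meet the demands of $n$ periods while keeping the stock within given limits. Love (1973) solved it in $\mathcal O(n^3)$ time. Quadratic algorithms are due to Toczylowski (1995), Wolsey (2006) and Gutiérrez et al. (2021), among others. Önal et al. (2012) repaired the quadratic algorithm of Liu (2008), after observing that the best *destination* of a replenishment depends on its *origination*. Hwang and van den Heuvel (2012) solve the case of non-speculative motives in $\mathcal O(n)$ time. Their 2010 report also announces $\mathcal O(n\log n)$ time for fixed-charge costs. That bound is absent from the abstract of the journal version, and we do not use it.

The same report concludes that, for the commonly used cost structures, inventory bounds do not raise the complexity of lot sizing. We show that they do in two natural cases:

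- the marginal cost increases exactly once (Theorem 1);
- the setup costs increase over time (Theorem 2).

The first separation is caused by the dependence found by Önal et al. (2012). We then show that the complexity with at most $k$ different setup costs is $\Theta(n\log k)$ for $2\le k\le n$ (Theorems 1 and 3). To our knowledge, no linear-time algorithm was known for a constant positive setup cost and arbitrary marginal costs.

Let $d_i\ge0$ be the demand, $K_i\ge0$ the setup cost, and $I_i^L,I_i^U$ the inventory bounds of period $i$. Write $d_{1,i}=d_1+\dots+d_i$ and $D=d_{1,n}$. The initial and final stocks are zero. The marginal cost, or *price*, $c_i$ is the unit production cost of period $i$ plus the unit holding costs of periods $i,\dots,n$. Non-speculative motives means $c_1\ge\dots\ge c_n$. Adding a constant to all prices, we may assume $c_i\ge0$. In terms of the cumulative production $X_i$, the ELSB is

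$$
\begin{aligned}
\min\quad&\sum_{i=1}^n\big(K_i\,\delta(X_i-X_{i-1})+c_i(X_i-X_{i-1})\big)\\
\text{s.t.}\quad&X_0\le X_1\le\dots\le X_n,\qquad A_i\le X_i\le B_i\quad(i=0,\dots,n).
\end{aligned}
$$

Here $\delta$ is the indicator of the positive numbers, $A_0=B_0=0$, $A_n=B_n=D$, and otherwise $A_i=d_{1,i}+I_i^L$ and $B_i=d_{1,i}+I_i^U$. We assume feasibility. After taking prefix maxima of the $A_i$ and suffix minima of the $B_i$, both sequences are nondecreasing.

We use the known relation with production time windows (Wolsey, 2006; van den Heuvel and Wagelmans, 2008). The *window* of period $m$ is $[\alpha_m,\beta_m]=[A_{m-1},B_m]$. The endpoints of the windows are called *levels*. A *lot* is a triple $(x,m,y)$ with $\alpha_m\le x\le y\le\beta_m$. It has origination $x$, destination $y$ and cost $K_m+c_m(y-x)$. A *chain* is a sequence of lots, each starting where the previous one ends. For a set $S$ of periods whose windows cover $(0,D)$, let

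$$
C(S)=\sum_{m\in S}K_m+\int_0^D\min\{c_m: m\in S,\ \alpha_m\le z\le\beta_m\}\,dz .
$$

**Lemma 1.** *The optimal cost equals $\min_S C(S)$, and also the minimum cost of a chain from $0$ to $D$. Some optimal chain has increasing periods and only levels as endpoints.*

*Proof.* The positive replenishments $(X_{m-1},m,X_m)$ of a plan form a chain of the same cost. The periods of a chain form a set $S$ of no larger cost. Given $S$, produce each unit $z$ in a period attaining the minimum in $C(S)$. Units below $A_i$ are then produced by period $i$, and units above $B_i$ after it. This gives a feasible plan of cost at most $C(S)$.

The objective is concave, so some extreme point is optimal. There every $X_i$ is a level, since otherwise a maximal run of equal values could be moved in both directions. □

## 2 The limits of the $\mathcal O(n)$ bound

### 2.1 Model of computation

An algebraic computation tree performs arithmetic operations and square roots on real inputs and constants, and branches on comparisons. Its depth is the worst-case number of operations. Ben-Or (1983) proved that if a tree of depth $h$ decides membership in a subset of $\mathbb R^r$ with $N$ connected components, then

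$$
2^h3^{r+h}\ge N.\tag{1}
$$

We bound the depth needed to compute the optimal cost. The bounds also apply to finding an optimal plan, whose cost can be evaluated in $\mathcal O(n)$ time. Both constructions use the standard device of encoding squared distances by tangents to a parabola. They have zero holding costs, $I_i^L=0$ and a constant capacity $I_i^U=W$.

### 2.2 A single price increase

Without upper bounds, one price increase is harmless. Every lot can then start at the left end of its window, so the forward recursion adds one line of slope $c_m$ per period. The slopes form two nonincreasing runs. The lower envelope of each run can be maintained and queried in linear total time (van Hoesel et al., 1994).

**Theorem 1.** *For $n\ge4$ and $2\le k\le n$, there are a constant capacity, setup costs with at most $k$ values, and prices with $c_i<c_{i+1}$ for exactly one $i$, such that every algebraic computation tree that computes the optimal cost from the demands has depth $\Omega(n\log k)$.*

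*Proof.* Let $r=\lfloor(n-1)/3\rfloor$, $\kappa=\min\{k-1,\lfloor n/3\rfloor\}$, and $a_l=l/(\kappa+1)$ for $l=1,\dots,\kappa$. Put

$$
R=15r+16,\qquad W=60rR,\qquad K=60r+2,\qquad V=3K+60r,\qquad \rho_j=\frac{60(r-j)}{W}.
$$

Thus $0\le\rho_jR\le1$ for $j=1,\dots,r$. Given $g\in(0,1)^r$, let $t_{r+1}=15(r+1)$ and, for $i=r,\dots,1$,

$$
t_i=15i+\tfrac14\big(\rho_i(t_{i+1}+g_i)-8g_i+g_i^2\big),\qquad x_i=W+t_{i+1},\qquad y_i=x_i+g_i.\tag{2}
$$

By backward induction, $t_{i+1}+g_i\le R$ and $15i-2\le t_i\le15i+1$.

Table 1 lists the periods in time order. The cumulative demands are nondecreasing, and only the demands depend on $g$. The only price increase is from $O_r$ to $M_1$. To reach $n$ periods, we append periods with setup cost $K$, price $0$ and demand $0$.

| period | setup cost | price | cumulative demand | window |
|---|---|---|---|---|
| $1$ | $K$ | $4$ | $t_1$ | $[0,W+t_1]$ |
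| $O_i$, $i=1,\dots,r$ | $K$ | $0$ | $t_{i+1}$ | $[t_i,x_i]$ |
| $M_l$, $l=1,\dots,\kappa$ | $a_l^2$ | $8-2a_l$ | $R$ ($y_1$ if $l=\kappa$) | starts at $t_{r+1}$ or $R$, contains $[R,W+R]$ |
| $T_j$, $j=1,\dots,r$ | $K$ | $\rho_j$ | $y_{j+1}$ ($2W$ if $j=r$) | $[y_j,2W]$ |

Table 1: Problem instance with a single price increase

By (2), the set $\{1,O_i,M_l,T_i\}$ has cost

$$
3K+4t_i+a_l^2+(8-2a_l)g_i+\rho_i(W-t_{i+1}-g_i)=V+(g_i-a_l)^2.\tag{3}
$$

Hence an optimal set $S$ has $C(S)<V+1$.

The set $S$ contains period 1. It contains some $O_i$, because otherwise the units in $(0,W)$ cost at least $4W>V+1$. It contains some $T_j$, because otherwise the units in $(W+R,2W)$ cost at least $6(W-R)>V+1$. As $4K=V+2$, it contains no further period with setup cost $K$.

The units in $(0,t_i)$ cost $4t_i\ge60i-8$. Those in $(W+R,2W)$ cost at least $\rho_j(W-R)\ge60(r-j)-1$. Together with the three setups, this accounts for at least

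$$
V+60(i-j)-9,
$$

which excludes $i>j$. If $i<j$, the interval $(x_i,y_j)$ has length at least $15(j-i)-3$, and only periods $M_l$ of $S$ can serve it. Their prices exceed 6, so $C(S)\ge V+30(j-i)-27>V+1$.

Therefore $i=j$. One period $M_l$ is needed for $(x_i,y_i)$, and further ones only add setup costs. By (3), the optimal cost is

$$
V+\min_{i,l}\,(g_i-a_l)^2.
$$

It exceeds $V$ exactly when no $g_i$ equals any $a_l$. The set of such $g\in(0,1)^r$ has $(\kappa+1)^r$ components. Testing $g\in(0,1)^r$ and computing the demands take $\mathcal O(n)$ operations. So (1) gives depth $\Omega(n\log k)-\mathcal O(n)$.

For bounded $k$, note that the optimal cost is $K+4d_{1,n}$ whenever all demands are positive and sufficiently small. Computing this function on an open set requires depth $\Omega(n)$. □

In this instance, every replenishment period $M_l$ has best destination $y_i$ when its origination is $x_i$. The earlier destinations would require a negative production quantity, which is the issue raised by Önal et al. (2012). Since the prices are constants, sorting or preprocessing them cannot help. The work lies in locating the $r$ gaps $y_i-x_i$ among the $\kappa$ ways of filling a gap.

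### 2.3 Increasing setup costs

Federgruen and Tzur (1991) solve the problem without inventory bounds in $\mathcal O(n)$ time if the setup costs are nondecreasing. This fails for the ELSB, however slowly they grow.

**Theorem 2.** *For every sequence $0\le K_1<\dots<K_n$ there is a constant capacity such that every algebraic computation tree that computes the optimal cost from the demands and prices has depth $\Omega(n\log n)$. The implied constant does not depend on the sequence.*

*Proof.* Let $r=\lfloor n/2\rfloor-1$, and name the periods $1,O_1,\dots,O_r,M_1,\dots,M_r,T$. If $n$ is odd, the remaining last period has zero demand and plays no role. Let $W=10K_T$. For $g\in[0,r+1]^r$ and small $\varepsilon\ge0$, consider Table 2, where

$$
\pi_i=\frac{K_T-K_{O_i}-\varepsilon i+\varepsilon^2i^2}{W+\varepsilon},\qquad
u_l=\frac{W/2+K_{M_l}-\varepsilon^2g_l^2}{1-2\varepsilon g_l}.
$$

| period | $1$ | $O_i$ | $M_l$ | $T$ |
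|---|---|---|---|---|
| price | $2$ | $\pi_i$ | $1+2\varepsilon g_l$ | $2$ |
| cumulative demand | $\varepsilon$ | $\varepsilon(i+1)$ | $\varepsilon+u_l$ | $2W$ |

Table 2: Problem instance with increasing setup costs

The setup costs increase strictly, so prices and demands are nonnegative for small $\varepsilon$, uniformly in $g$. For small $\varepsilon>0$, a set $S$ is feasible exactly when it contains $1$ and $T$.

Consider such a set at $\varepsilon=0$. The setups of its periods $O_i$ and the units in $(0,W)$ together cost $K_T$ if there is exactly one such period. They cost more if there are several, and at least $W$ if there is none. Likewise, the setups of its periods $M_l$ and the units in $(W,2W)$ cost $3W/2$ if there is exactly one such period. They cost more if there are several, and $2W$ if there is none.

Each $C(S)$ is continuous in $(\varepsilon,g)$. By compactness, we can fix $\varepsilon>0$ such that, for all $g$, some set $\{1,O_i,M_l,T\}$ is optimal. The cost of this set is

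$$
\begin{aligned}
&K_1+K_{O_i}+K_{M_l}+K_T+2\varepsilon i+\pi_i(W+\varepsilon)+(1+2\varepsilon g_l)(u_l-\varepsilon i)+2(W-\varepsilon-u_l)\\
&\qquad=K_1+2K_T+\tfrac32W-2\varepsilon+\varepsilon^2(i-g_l)^2 .
\end{aligned}
$$

So the optimal cost reveals whether all $g_l$ avoid $\{1,\dots,r\}$. The set of such $g$ has $(r+1)^r$ components, and (1) completes the proof. □

## 3 A matching $\mathcal O(n\log k)$ algorithm

We now show that both lower bounds are tight. We work on a real RAM with the usual operations on indices. The data are subjected only to arithmetic and comparisons.

**Theorem 3.** *If the setup costs take at most $k$ values, $k\ge2$, the ELSB can be solved in $\mathcal O(n\log k)$ time.*

### 3.1 Dynamic programming algorithm

From now on, all lots have levels as endpoints. The levels are sorted by merging two lists.

We divide the periods into consecutive *groups*. If $m$ is the first ungrouped period, the next group has *anchor* $\beta_m$ and consists of all ungrouped periods $m'$ with $\alpha_{m'}\le\beta_m$. Let $p_1<\dots<p_G$ be the anchors, and put $p_0=0$ and $p_{G+1}=D$. Every window of group $t$ contains $p_t$ and lies in $[p_{t-1},p_{t+1}]$. Let $N_t$ be the number of levels in this interval plus the number of periods in the group. Then $\sum_tN_t=\mathcal O(n)$.

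A lot $(x,m,y)$ of group $t$ is

- *early* if $y\le p_t$, in which case the window only imposes $x\ge\alpha_m$;
- *crossing* if $x\le p_t\le y$;
- *late* if $x\ge p_t$, in which case the window only imposes $y\le\beta_m$.

Each level has a label $f$. Labels change only by updates $f(y):=\min\{f(y),f(x)+K_m+c_m(y-x)\}$ along lots, with a current or former value of $f(x)$. To *relax* a family of chains is to perform updates such that, for each chain from $x$ to $y$ in the family, the new $f(y)$ is at most the old $f(x)$ plus the cost of the chain.

**Algorithm 1**

```
1: Set f(0) := 0, and f(y) := 1 + Σ K_m + D·max c_m for all other levels y
2: for t = 1 to G do
3:     Relax all chains of early lots of group t
4:     Relax all crossing lots of group t
5:     Relax all chains of late lots of group t
6: end for
7: Return f(D)
```

A label $f(y)$ is never below the cost of a cheapest chain from $0$ to $y$. Within each group, the optimal chain of Lemma 1 consists of early lots, at most one crossing lot, and late lots, in that order. Hence $f(D)$ is optimal. Predecessor pointers give an optimal set $S$, from which a sliding-window minimum gives a plan in $\mathcal O(n)$ time. It remains to carry out lines 3–5 in $\mathcal O(N_t\log k)$ time.

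### 3.2 Geometric tools

We use the following standard facts, for inputs of size at most $s$, $s\ge2$.

**(G1)** The lower envelope of $s$ line segments can be found in $\mathcal O(s\log s)$ time (Hershberger, 1989). Using batches of $k$ segments, we can therefore evaluate the minimum of $r$ segments at $q\le k$ sorted levels in $\mathcal O(r\log k+q)$ time.

**(G2)** Given points $(z_i,f_i)$ sorted by $z_i$, a minimizer of $f_i-cz_i$ over any index range can be found in $\mathcal O(\log s)$ time after $\mathcal O(s\log s)$ preprocessing. One uses a tree of lower hulls with fractional cascading (Chazelle and Guibas, 1986). If points arrive in sorted order, their lower hull can be kept on a stack in amortized constant time per point (Wagelmans et al., 1992).

**(G3)** A lower envelope of lines can be kept in a balanced tree in $\mathcal O(\log s)$ amortized time per insertion or evaluation (Preparata, 1979). With path copying, all earlier versions remain available, and the lines with slopes in a given interval can be split off in $\mathcal O(\log s)$ time (Sarnak and Tarjan, 1986).

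**(G4)** If all slopes of one such envelope are smaller than all slopes of another, the crossing point of any translates of the two can be found in $\mathcal O(\log s)$ time (Overmars and van Leeuwen, 1981).

We also use *front insertion*, as in Galil and Giancarlo (1989). Suppose an envelope is stored as a list of pieces, and a new function lies on or below it on an initial interval only. We delete the covered pieces from the front and compute at most one crossing. This takes an amortized constant number of evaluations.

The next lemma lets many periods share one origination. Take levels $z_1<z_2<\cdots$ with labels $f_i$ and *thresholds* $\theta_i\in[-\infty,\infty]$. Define:

- $o(j,c)$ as the last index $i\le j$ with $\theta_i\le c$, if there is one;
- $l^-$ as the last index before $l$ with threshold below $\theta_l$, if there is one;
- $l^+\ge l$ as the last index such that all thresholds with index in $(l,l^+]$ exceed $\theta_l$.

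Suppose an envelope $\Psi_l$, stored as in (G3), is given for each $l$ for which $l^-$ exists. Let $\psi_l$ be the minimum of its lines with slopes in $[\theta_{l^-},\theta_l)$, or $+\infty$ if there are none. Put

$$
F_l(z)=f_{l^-}+\psi_l(z-z_{l^-})\qquad\text{for } z_l\le z\le z_{l^+}.
$$

**Lemma 2.** *(a) If $o(j,c)=i<j$, there is an index $l$ with $l^-=i$, $l\le j\le l^+$ and $\theta_i\le c<\theta_l$. Moreover, $o(j',c)=i$ for $l\le j'\le l^+$.*

*(b) With at most $s$ levels and at most $s$ lines per envelope, the values $\min_lF_l(z_j)$ for all $j$ can be computed in $\mathcal O(s\log s)$ time.*

*Proof.* For (a), take the last index $l$ that minimizes $\theta$ on $(i,j]$. The claims follow from the definitions.

For (b), all $l^-$ and $l^+$ are found with a stack. For $l=1,2,\dots$, we discard the envelope to the left of $z_l$, insert $F_l$, and read off the value at $z_l$. Suppose $h<l\le h^+$. Then $\theta_l>\theta_h$, so $l^+\le h^+$, $l^-\ge h$ and $\theta_{l^-}\ge\theta_h$. Thus $F_h$ is defined on the whole domain of $F_l$, and its slopes are smaller than those of $F_l$. Front insertion and (G4) apply. □

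### 3.3 The dependence on the origination

In this subsection we consider at most $s$ consecutive levels $z_1<z_2<\cdots$ on one side of an anchor, and at most $s$ periods of its group. The *line* of period $m$ is $q\mapsto K_m+c_mq$. Envelopes of these lines are taken over $q>0$, and contain only lines that are minimal on an interval of positive length. Among identical lines, the first inserted is kept. On such an envelope, a steeper line has a strictly smaller setup cost.

**Lemma 3.** *All chains of late lots on these levels and periods can be relaxed in $\mathcal O(s\log s)$ time.*

*Proof.* Let $b(m)$ be the last index with $z_{b(m)}\le\beta_m$. Given a chain, reassign each unit to the cheapest of the chain's periods that can serve it, breaking ties in a fixed order. This does not increase the cost. Every lot except the last now ends at the right end of its window. We relax all chains of such lots in one sweep from left to right, with one hull query for each period $m$ at index $b(m)$.

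It remains to relax single lots, using the resulting labels $f_i$. Put $\theta_1=-\infty$ and

$$
\theta_i=\max_{h<i}\frac{f_i-f_h}{z_i-z_h},
$$

which is read from the hull stack. Then $o(j,c)$ is the last minimizer of $f_i-cz_i$ over $i\le j$. Let $\Psi_l$ be the envelope of the lines with $b(m)\ge l^+$. These envelopes are obtained from (G3) by inserting lines in order of decreasing $b(m)$.

We update the labels with the values of Lemma 2. By (G1) and (G2), we also update them with one segment for each $m$. This segment represents the lots of $m$ that start at a minimizer of $f_i-c_mz_i$ over $i\le b(m)$. All these updates are along lots.

Suppose some lot improves $f_j$. Among the best lots ending at $z_j$, choose one with smallest price $c_m$. We may take its origination index to be $i=o(j,c_m)$, and $i<j$ because the lot improves $f_j$. Take $l$ from Lemma 2(a).

If $b(m)\ge l^+$, the line of $m$ is the flattest line attaining $\Psi_l(z_j-z_i)$. It therefore belongs to $\Psi_l$, and $F_l(z_j)$ is the desired value. Otherwise $j\le b(m)<l^+$, so $o(b(m),c_m)=i$, and the segment of $m$ gives the desired value. □

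Early lots need a different argument, because the set of admissible originations now varies with the period.

**Lemma 4.** *All chains of early lots on these levels and periods can be relaxed in $\mathcal O(s\log s)$ time.*

*Proof.* Let $a(m)$ be the first index with $z_{a(m)}\ge\alpha_m$. After the same reassignment as before, every lot of a chain except the first starts at the left end of its window. Chains of such lots are relaxed in a final sweep, which inserts one line per period into an envelope (G3). So it suffices to relax single lots, with fixed labels $f_i$.

Let $\Phi_i$ be the envelope of the lines with $a(m)\le i$. We sweep from left to right. Each period on the current envelope is *dormant* or *active*. An active period $m$ has an origination index $o_m$ and a function $v_m(z)=f_{o_m}+c_m(z-z_{o_m})$. Step $i$ is as follows.

1. Insert the lines with $a(m)=i$ as dormant, and remove the lines that leave the envelope.
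2. Call an active period *kept* if $v_m(z_i)<f_i$.
3. Make every period of $\Phi_i$ that is steeper than all kept periods active with origination $i$. Let $\theta_i$ be the smallest price of these periods, or $\infty$ if there are none.

By induction, from the current level onwards the functions $v_m$ are ordered in the same way as the prices. So the kept periods form a prefix of the active periods in price order. We store the active and the dormant periods in two search trees, and assign originations to a suffix by lazy tags. A period is inserted, activated and removed at most once each. Hence the sweep takes $\mathcal O(s\log s)$ time.

We then update the labels with three kinds of lots, using Lemma 2, (G1) and (G2):

- (i) those of Lemma 2 with $\Psi_l=\Phi_{l^-}$;
- (ii) for each period removed while active, its lots from its last origination;
- (iii) for each period $m$ that is on the envelope and dormant after some step, the last such step being $e$, its lots from a minimizer of $f_i-c_mz_i$ over $a(m)\le i\le e$.

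Suppose some lot improves $f_j$. Among the best lots $(z_i,m,z_j)$, choose one with smallest price, then with the first inserted line, and then with largest $i$. The line of $m$ is the flattest attaining $\Phi_i(z_j-z_i)$, so it belongs to $\Phi_i$. Write $v(z)=f_i+c_m(z-z_i)$. By the choice of the lot,

$$
f_l\ge v(z_l)\ \text{ for } a(m)\le l\le i,\qquad f_l>v(z_l)\ \text{ for } i<l\le j.\tag{4}
$$

First suppose that $m$ is active after step $i$. By (4), it is not kept in step $i$, so it receives origination $i$. Again by (4), it is kept in steps $i+1,\dots,j$ as long as it stays on the envelope. If it is removed in one of these steps, the lot is of kind (ii). Otherwise $o(j,c_m)=i$, and Lemma 2(a) shows that it is of kind (i).

Now suppose that $m$ is dormant after step $i$, so that $i\le e$. We show by induction that $f_l>v(z_l)$ also for $j<l\le e$. Since $m$ stays dormant in step $l$, some kept period $h$ has $c_h>c_m$, and therefore $K_h<K_m$. There are two cases.

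- If $o_h\le j$, the choice of the lot gives $v_h(z_j)+K_h\ge v(z_j)+K_m$, so $v_h(z_j)>v(z_j)$.
- If $o_h>j$, the induction hypothesis gives $v_h(z_{o_h})=f_{o_h}>v(z_{o_h})$.

As $v_h$ is steeper than $v$, both cases give $f_l>v_h(z_l)>v(z_l)$. Together with (4), this shows that the minimizer in (iii) has index at most $i$ and lies on $v$. A lot of kind (iii) therefore attains the desired value. □

### 3.4 The $\mathcal O(n\log k)$ implementation

Fix a group with anchor $p$ and size $N=N_t$. A *class* consists of the periods of the group with the same setup cost. The classes are found in $\mathcal O(N\log k)$ time. On each side of $p$, we cut the levels into *blocks* of $k$ consecutive levels, the last possibly shorter. There are at most $\min\{k,N\}$ classes, and hence $\mathcal O(N)$ pairs of a class and a block.

Hull stacks are stored in arrays. An exponential search that moves $\Delta$ positions takes time

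$$
\mathcal O(\log(2+\Delta))=\mathcal O(\log k+\Delta/k).\tag{5}
$$

So $\mathcal O(N)$ searches take $\mathcal O(N\log k)$ time, provided that the total movement of each class is $\mathcal O(N)$.

**Early lots.** From origination $x$, each class needs only its cheapest period with $\alpha_m\le x$, with ties broken in a fixed order. Call this period *relevant* for the block of $x$. Its price is nonincreasing in $x$, and each period is chosen for an interval of levels. A block has at most $k^2$ relevant periods, and their number summed over all blocks is $\mathcal O(N)$.

Each class keeps an envelope of lines, initially empty. We process the blocks $Y$ from left to right.

1. Collect from each class the pieces of its envelope that meet the range of $Y$. Update the labels of $Y$ by (G1), and discard the pieces that have been passed.
2. Apply Lemma 4 to $Y$ and its relevant periods.
3. For each relevant $m$, find by (G2) its best origination $x\in Y$ with $x\ge\alpha_m$. Add the line $y\mapsto f(x)+K_m+c_m(y-x)$ to the envelope of its class.

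The lines of a class arrive in order of nonincreasing slope, so each is added at the back in amortized constant time. For each class and block, all but one of the collected pieces are discarded. Lemma 4 is applied with $\log s=\mathcal O(\log k)$. The total time is therefore $\mathcal O(N\log k)$.

A chain ending in $Y$ either starts in $Y$, or enters it by one lot and then stays there. By induction on the blocks, line 3 of Algorithm 1 is carried out correctly.

**Late lots.** For destination $y$, each class needs only its cheapest period with $\beta_m\ge y$. We call it relevant for the block of $y$. Its price is nondecreasing in $y$, and the same counts hold as before.

We process the blocks from left to right and keep the lower hull of all finished blocks on a stack. For each period $m$ relevant for the next block $Y$, we find the last minimizer of $f(x)-c_mx$ on this hull. It determines a segment over the levels of $Y$ up to $\beta_m$. We update $Y$ with these segments by (G1), apply Lemma 3, and push the points of $Y$. Correctness follows by the same induction.

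The queries of a class are made in order of nondecreasing price. Each search starts from the stack position of the previous answer of that class, or from the top if the stack has become shorter. Prices do not decrease and points are added on the right, so the minimizing level never moves left. Its stack position can therefore fall by $\Delta$ only if at least $\Delta$ points were popped since the previous query. The total downward movement of a class is at most $N$, and so its total movement is $\mathcal O(N)$. By (5), line 5 takes $\mathcal O(N\log k)$ time.

**Crossing lots.** Here the labels of the originations are fixed. Let $x_m$ be the first level minimizing $f(x)-c_mx$ over $[\alpha_m,p]$. We need the minimum of the segments

$$
\ell_m(y)=f(x_m)+K_m+c_m(y-x_m),\qquad p\le y\le\beta_m.
$$

Let $\nu(m)$ be the next period in the class of $m$ with a strictly smaller price, or $\infty$ if there is none. Call $m$ *redundant* if $\nu(m)<\infty$ and $x_m\ge\alpha_{\nu(m)}$. In that case $\ell_{\nu(m)}\le\ell_m$ on the domain of $\ell_m$, so all redundant periods can be dropped.

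Let $u_m$ be the smallest of the following:

- the last level below $\alpha_{\nu(m)}$, read as $p$ if $\nu(m)=\infty$ and as $-\infty$ if there is no such level;
- the levels $x_h$ of the nonredundant periods $h$ of the class with $m<h<\nu(m)$.

For these $h$ we have $c_m\le c_h$ and $\alpha_m\le\alpha_h$, and hence $x_m\le x_h$. So $m$ is nonredundant exactly when $x_m\le u_m$.

We process the periods backwards. A monotone stack for each class, whose entries carry the minima of the $x_h$ over the periods they have replaced, gives $\nu(m)$ and $u_m$ in amortized constant time. A common stack holds the lower hull of the points in $[\alpha_m,p]$, pushed from right to left.

If $u_m<\alpha_m$, then $m$ is redundant. Otherwise we locate the rightmost hull vertex with level at most $u_m$. Its stack position is the smallest position at which a level of $[\alpha_m,u_m]$ was pushed. These positions can be computed in a preliminary pass. A range minimum query then takes constant time after linear preprocessing (Bender and Farach-Colton, 2000). Comparing $c_m$ with the slope of the edge to the right of this vertex, if there is one, tells whether $x_m\le u_m$. If so, an exponential search to the left finds $x_m$.

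For nonredundant periods $m<h$ of one class, we have $u_m\le x_h$. This holds by definition if $h<\nu(m)$, and otherwise because $u_m<\alpha_{\nu(m)}\le\alpha_h\le x_h$. The searched intervals $(x_m,u_m]$ of a class are therefore disjoint, and (5) bounds the time of all searches by $\mathcal O(N\log k)$.

Finally, we build the envelope of each class by inserting its segments in order of decreasing $m$. For $m<h$, the domain of $\ell_m$ is an initial part of that of $\ell_h$. If $c_m\le c_h$, then $\ell_m\le\ell_h$, since $m$ can also start from $x_h$ and has the same setup cost. Otherwise $\ell_m-\ell_h$ is increasing. Front insertion thus builds all class envelopes in $\mathcal O(N)$ time. Cutting them at the block boundaries gives $\mathcal O(N)$ segments, to which we apply (G1) block by block.

Hence line 4 also takes $\mathcal O(N\log k)$ time. Summing over the groups proves Theorem 3. □
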